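# Projected Distributed Stochastic Approximation with Coordinatewise Weights: The Constraint Sets on Which the Processors Agree

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the distributed stochastic approximation studied by Kushner and Yin, each coordinate of the state can be averaged with its own weights. For the version projected onto a convex set $L$, they assume that the weights are the same for all coordinates or that $L$ is a box. We ask for which sets the processors still agree when neither assumption holds. Let $L$ be a polytope, or a compact convex set defined by $C^1$ constraints with independent active gradients, and let $\epsilon$ be the gain. Processors which start together stay within $O(\epsilon)$ of one another (in probability, over $O(1/\epsilon)$ steps), for all admissible weights and observations, if and only if a Perron–Frobenius number of every tangent cone of $L$ is at most one. The weights can be random and state dependent, and the communication intervals unbounded. Smooth bodies, packing polytopes and polytopes with two variables per inequality satisfy the criterion. The probability simplex with three or more outcomes does not. On the triangle, we give fixed positive weights under which six processors, all started at the correct answer, separate permanently with probability tending to one. When the criterion and a condition on the conditional means hold, the weak limits satisfy an obliquely reflected differential inclusion. Among polytopes with interior, the usual projected ODE is always the correct limit only for boxes.

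## 1. Introduction

In [1], Kushner and Yin gave a weak convergence analysis of the decentralized algorithm of Tsitsiklis [2]. Several processors run stochastic approximations and, from time to time, average their states. The averaging weights are diagonal matrices, so that different coordinates can be weighted differently. This is natural when a processor knows some coordinates better than others. Without constraints the extra generality is harmless. But in [1, Section 4], where the iterates are projected onto a convex set $L$, it is assumed either that the weights are scalar (their (C4.2)) or that $L$ is a box (their (C4.2′)).

Later work keeps to essentially the same two cases. Projected consensus and stochastic approximation on general convex sets are treated with scalar weights in [3]–[6]. Block dependent weights are treated in [7], [8], on Cartesian products. The difficulty in the remaining case is easy to see. Coordinatewise averaging preserves boxes but not Euclidean balls. Projection preserves balls centered in $L$, but not boxes. Thus the two steps have no evident common Liapunov function.

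We give a necessary and sufficient condition on $L$ for agreement. We know of no earlier result of this kind. The closest is the example of Tuna [9, Section 7], which shows that linear consensus with nonsymmetric matrix weights can be unstable. On an affine set our algorithm is a linear scheme of that type. Here the constraints are inequalities, the dynamics are nonlinear, and most of the work goes into the proof of stability.

Section 2 collects some facts on boxes and projections. Section 3 treats the noise free algorithm on a cone and contains the main argument. Sufficiency of the criterion is proved in Section 4, and necessity in Section 5. The limit dynamics are in Section 6. In Section 7 the criterion is evaluated for the common constraint sets.

**The basic algorithm.** There are $q$ processors with states $X_n^i\in L\subset\mathbb R^r$. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $\pi_L$ for the Euclidean projection onto $L$. For $X=(X^1,\dots,X^q)$, set $D(X)=\max_{i,j}|X^i-X^j|$, and write $D_n=D(X_n)$. Let $A_n^1,\dots,A_n^r$ be row stochastic $q\times q$ matrices, one for each coordinate. The algorithm is

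$$
X_{n+1}^i=\pi_L\big((A_nX_n)^i+\epsilon b_n^i\big),\qquad (A_nX)^i_k=\sum_j A_n^k(i,j)X^j_k. \tag{1.1}
$$

The observation $b_n^i$ would usually have the form $b^i(X_n^i,\xi_n^i)$. Let $F_n$ be a filtration such that $X_n$ is $F_n$-measurable and $A_n,b_n$ are $F_{n+1}$-measurable. Let $E_n$ denote conditioning on $F_n$. We use the following assumptions, with constants not depending on $\epsilon$.

**(C1.1)** *There are $\alpha_0,p_0>0$ and an integer $m_0$ such that all diagonal entries of the $A_n^k$ are at least $\alpha_0$ and, with $F_n$-conditional probability at least $p_0$, all entries of all the products $A^k_{n+m_0-1}\cdots A^k_n$, $k\le r$, are at least $\alpha_0$.*

**(C1.2)** $\sup_{n,\epsilon}E|b_n|^2<\infty$.

**(C1.3)** *$L$ is a convex polytope, or $L=\{x:g_j(x)\le0\text{ for all }j\}$ is compact and convex, where the finitely many $g_j$ are $C^1$ and the active gradients are linearly independent at each point of $L$.*

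The communication conditions of [1] imply (C1.1), after the constants are changed. No independence of the weights, states and noise is assumed.

**The criterion.** A *box* is a product of closed intervals, possibly unbounded. For a closed convex cone $K$, define

$$
\lambda(K)=\inf\{\mu>0:\ \pi_K(Q)\subset\mu Q\text{ for some bounded box }Q\text{ with }0\in\operatorname{int}Q\}. \tag{1.2}
$$

Let $T_xL$ be the tangent cone of $L$ at $x$, and put $\Lambda(L)=\sup_{x\in L}\lambda(T_xL)$.

Say that $L$ *preserves agreement* if, for all $q$, all data satisfying (C1.1) and (C1.2), each common initial state and each $T<\infty$,

$$
\lim_{R\to\infty}\ \limsup_{\epsilon\to0}\ \max_{n\le T/\epsilon}P\{D_n>R\epsilon\}=0 .
$$

Theorems 4.1 and 5.1 together give the main result:

> *Under* (C1.3), *$L$ preserves agreement if and only if $\Lambda(L)\le1$.*

## 2. Preliminaries on Boxes and Projections

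The letters $c,C$ denote positive constants whose values can change. A *free path* in a closed convex set $K$ is a solution of (1.1) with $L=K$ and $\epsilon=0$, started in $K$. Projections are $\sqrt r$-Lipschitz for $|\cdot|$. Hence free paths $X_n,Z_n$ with the same weights satisfy

$$
D_{n+1}\le\sqrt r\,D_n,\qquad |X_{n+1}-X_n|\le\sqrt r\,D_n,\qquad |X_{n+1}-Z_{n+1}|\le\sqrt r\,|X_n-Z_n|. \tag{2.1}
$$

A *signed coordinate* is a pair $\ell=(k,\pm)$, with $x_\ell=\pm x_k$ and $e_\ell=\pm e_k$. For $s\in[0,\infty]^{2r}$, let $Q(s)=\{x:x_\ell\le s_\ell\text{ for all }\ell\}$. A box $Q$ is *invariant* for $K$ if $\pi_K(Q)\subset Q$. A free path which starts in an invariant box stays there. The map $\pi_Q$ just clips each coordinate.

The first lemma is known from the theory of invariant sets for nonlinear semigroups (cf. [12]).

**Lemma 2.1.** *For nonempty closed convex $K$ and $Q$, we have $\pi_K(Q)\subset Q$ if and only if $\pi_Q(K)\subset K$.*

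**Proof.** Suppose that $\pi_K(Q)\subset Q$. For $x\in K$, put $y=\pi_Q(x)$ and $z=\pi_K(y)\in Q$. Adding $\langle x-y,z-y\rangle\le0$ and $\langle y-z,x-z\rangle\le0$ gives $\|z-y\|^2\le0$. Thus $y\in K$. The converse follows by symmetry. Q.E.D.

For a closed convex cone $K$ and $s\in[0,\infty)^{2r}$, define $f(s)_\ell=\max_{y\in Q(s)}\pi_K(y)_\ell$. The map $f$ is nonnegative, continuous, monotone and positively homogeneous. The next lemma is the Collatz–Wielandt principle for such maps [11].

**Lemma 2.2.** (a) *If $s\ne0$ and $f(s)\ge\mu s$, then $\lambda(K)\ge\mu$.*

(b) *There is an $s\ne0$ with $f(s)=\lambda(K)s$.*

(c) *If $\pi_{K_m}\to\pi_K$ pointwise, then $\liminf\lambda(K_m)\ge\lambda(K)$.*

**Proof.** (a) Let $u$ be strictly positive with $f(u)\le\mu'u$. Take the least $t$ with $s\le tu$. In a component where equality holds, $\mu s_\ell\le tf(u)_\ell\le\mu's_\ell$.

(b) For $\eta>0$, Brouwer's theorem gives a strictly positive probability vector $s^\eta$ with $f(s^\eta)+\eta\mathbf 1=\mu_\eta s^\eta$. By (1.2), $\mu_\eta\ge\lambda(K)$. Take a limit point as $\eta\to0$ and use (a).

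(c) Apply (a) to $K_m$, with the vector $s$ from (b). Q.E.D.

We do not assume that the infimum in (1.2) is attained. The following structure replaces a minimizing box.

**Definition.** A *ladder* for $K$ is an ordered partition $J_1,J_2,\dots$ of the signed coordinates, together with numbers $0<s_\ell<\infty$, such that the boxes

$$
Q_j(t)=\{x:\ x_\ell\le0\text{ for }\ell\in J_1\cup\dots\cup J_{j-1},\quad x_\ell\le ts_\ell\text{ for }\ell\in J_j\}
$$

are invariant for all $j$ and all $t\ge0$. A superscript $(k)$ on a vector or a set denotes deletion of the $k$th coordinate.

**Lemma 2.3.** *Let $K$ be a polyhedral cone. If $\lambda(K)\le1$, then $K$ has a ladder. If $K$ has a ladder, so does each $K^{(k)}$.*

**Proof.** Choose strictly positive $s^n$ with $\pi_K(Q(s^n))\subset(1+1/n)Q(s^n)$. Along a subsequence, each ratio $s^n_\ell/s^n_{\ell'}$ converges in $[0,\infty]$. Put $\ell$ and $\ell'$ in the same class if the limit is positive and finite. Put the class of $\ell$ earlier if the limit is zero.

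Divide $s^n$ by one of its components from $J_j$. The result converges to zero on the earlier classes, to numbers $s_\ell\in(0,\infty)$ on $J_j$, and to infinity on the later classes. Each point of $Q_j(1)$ is a limit of points of the rescaled boxes, so $Q_j(1)$ is invariant. Scaling gives all $t>0$, and intersection gives $t=0$.

For the second assertion, Lemma 2.1 gives $\pi_{Q_j(t)}(K)\subset K$. Since clipping acts coordinatewise, this inclusion survives the deletion of a coordinate. Apply Lemma 2.1 again. Q.E.D.

**Lemma 2.4.** *For a polyhedral cone $K$, there are $c\in(0,1]$ and $C$ with the following properties.*

(a) *Let $Q(s)$ be invariant and $0<s_\ell<\infty$, and put $d(x)=s_\ell-(x_\ell)^+$. Then $d(\pi_K(y))\ge c\,d(y)$ for $y\in Q(s)$.*

(b) *For all $y$ and $k$, $\ |\pi_K(y)^{(k)}-\pi_{K^{(k)}}(y^{(k)})|\le C|y_k-\pi_K(y)_k|$.*

**Proof.** (a) The space is covered by finitely many polyhedra, on each of which $\pi_K$ is the orthogonal projector $P_F$ onto the span of a face $F$. Thus $h(t)=\pi_K(y+te_\ell)_\ell$ is continuous and piecewise linear, with slopes $\|P_Fe_\ell\|^2$. On a piece with zero slope we have $P_Fe_\ell=0$, so $h$ itself vanishes there. Let $c$ be the least nonzero value of $\|P_Fe_\ell\|^2$ over all $F$ and $\ell$ (or $1$ if there is none).

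If $h(0)\le0$, then $d(\pi_K(y))=s_\ell\ge d(y)$. If $h(0)>0$, the slope is at least $c$ for all $t\ge0$. Since $y+(s_\ell-y_\ell)e_\ell\in Q(s)$, invariance gives $s_\ell\ge h(0)+c(s_\ell-y_\ell)$, which implies the claim.

(b) Put $z=\pi_K(y)$. The vector $\nu=y-z$ lies in the normal cone at $z$, which is one of finitely many polyhedral cones. Hoffman's bound [13] states that the distance to the solution set of a fixed consistent system of linear inequalities is at most a constant times the largest violation. It gives a $\tilde\nu$ in the same normal cone with $\tilde\nu_k=0$ and $|\tilde\nu-\nu|\le C|\nu_k|$.

Then $\tilde\nu^{(k)}$ is normal to $K^{(k)}$ at $z^{(k)}$. Hence $z^{(k)}$ is the projection of $z^{(k)}+\tilde\nu^{(k)}$, a point within $C|\nu_k|$ of $y^{(k)}$. Q.E.D.

## 3. Agreement on a Cone

**Theorem 3.1.** *Assume* (C1.1). *Let $K$ be a polyhedral cone such that $T_xK$ has a ladder for every $x\in K$. There is a $C$, depending only on $K,q,\alpha_0,m_0,p_0$, such that every free path in $K$ satisfies*

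$$
E_0\sum_{n\ge0}D_n\le CD_0 . \tag{3.1}
$$

**Remark.** Condition (C1.1) is preserved by a shift to a stopping time, so (3.1) can be applied at any such time. In particular, $S_n=E_0\sum_{m\ge n}D_m$ satisfies $S_n\le C(S_n-S_{n+1})$. Therefore

$$
E_0D_n\le C(1-1/C)^nD_0 . \tag{3.2}
$$

**Discussion of the idea.** Suppose that some coordinate is nearly constant over a time window. Then it can be deleted, and the processors approach each other by induction on the dimension. Otherwise every coordinate varies, and Lemma 2.4(a) forces the processors away from the faces of a ladder box.

**Proof.** We use induction on $r$, the case $r=0$ being trivial. For fixed $r$, we use induction on the codimension of $V=K\cap(-K)$.

The tangent cones of $K^{(k)}$ are the cones $(T_xK)^{(k)}$. By Lemma 2.3, the theorem is thus available for each $K^{(k)}$. It is also available for $T_xK$ when $x\in K\setminus V$. Indeed, the tangent cones of $T_xK$ are tangent cones of $K$, and $T_xK$ contains the subspace $V+\mathbb Rx$. Below, $X_0$ is regarded as given.

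*Part 1. Deleting a coordinate.* Fix $\delta>0$. For an integer $N$, let $\omega_n^k$ be the largest minus the smallest of the numbers $X^i_{m,k}$, $i\le q$, $n\le m\le n+N$. Put $\omega_n=\min_k\omega^k_n$.

Let $Y^k$ be the free path in $K^{(k)}$ which starts from $X_n^{(k)}$ at time $n$ and uses the same weights. In each step of the window, the projection changes the $k$th coordinate by at most $\omega_n^k$. By Lemma 2.4(b) and (2.1), $|X^{(k)}_{n+N}-Y^k_{n+N}|\le C_N\omega_n^k$.

Put $\Delta_n=\sum_kD(Y^k_{n+N})$. By (3.2) for the cones $K^{(k)}$, we can choose $N=N(\delta)$ so that

$$
D_{n+N}\le\Delta_n+C_N\omega_n,\qquad E_n\Delta_n\le\delta D_n . \tag{3.3}
$$

*Part 2. The ladder boxes shrink.* Use a ladder for $K=T_0K$, and define

$$
\rho_j(X)=\max\{(X^i_\ell)^+/s_\ell:\ \ell\in J_j,\ i\le q\},\qquad \sigma_j(X)=\sum_{j'<j}\rho_{j'}(X).
$$

Write $\rho_j(n),\sigma_j(n)$ for their values at $X_n$, and put $M=N+m_0$. We claim that

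$$
\rho_j(n+N)\le\rho_j(n)+C_N\min\{\sigma_j(n),D_n\}, \tag{3.4}
$$

$$
E_n\rho_j(n+M)\le\rho_j(n)-c_NE_n\min\{\rho_j(n),\omega_n\}+C_N\min\{\sigma_j(n),D_n\}. \tag{3.5}
$$

With $D_n$ in place of $\min\{\sigma_j(n),D_n\}$, both inequalities follow from (2.1), which also gives $\omega_n\le C_ND_n$. So we need only prove them with $\sigma_j(n)$ in that place.

Let $t=\rho_j(n)$ and $Z_n^i=\pi_{Q_j(t)}(X_n^i)$. By Lemma 2.1, $Z_n^i\in K$. Only signed coordinates of the earlier classes are clipped, so $|Z_n-X_n|\le C\sigma_j(n)$. The free path $Z_m$, $m\ge n$, stays in $Q_j(t)$, and it is within $C_N\sigma_j(n)$ of $X_m$ for $m\le n+M$. This gives (3.4), and also (3.5) if $t=0$.

Let $t>0$. Fix $\ell=(k,\pm)\in J_j$ and put $d_m^i=ts_\ell-(Z^i_{m,\ell})^+\ge0$. This is a concave function of $Z^i_{m,k}$. By Lemma 2.4(a), componentwise,

$$
d_{m+1}\ge cA_m^kd_m .
$$

Let $\tilde\omega$ be defined as $\omega_n$ was, but for $Z$. Since $Z^i_{m,\ell}\le ts_\ell$ throughout, there are $i$ and $m\in[n,n+N]$ with $d_m^i\ge\min\{ts_\ell,\tilde\omega\}$. By the bound on the diagonal entries,

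$$
d^i_{n+N}\ge(c\alpha_0)^N\min\{ts_\ell,\tilde\omega\}.
$$

On the event of (C1.1) for the interval starting at $n+N$, every component of $d_{n+M}$ is at least $c^{m_0}\alpha_0d^i_{n+N}$. This holds for all $\ell\in J_j$ simultaneously. Thus, on that event,

$$
\rho_j(Z_{n+M})\le t-c_N\min\{t,\tilde\omega\},
$$

while $\rho_j(Z_{n+M})\le t$ always. The event has $F_{n+N}$-conditional probability at least $p_0$. Also, $\tilde\omega$ is $F_{n+N}$-measurable and $\tilde\omega\ge\omega_n-C_N\sigma_j(n)$. This proves (3.5).

*Part 3. Summation.* For a finite horizon $H$, put

$$
S=E\sum_{n<H}D_n,\qquad U_j=E\sum_{n<H}\min\{\rho_j(n),D_n\}.
$$

These are finite and do not depend on $\delta$. By (3.3) and (3.4),

$$
\min\{\rho_j(n+N),D_{n+N}\}\le\Delta_n+C_N\min\{\rho_j(n),\omega_n\}+C_N\min\{\sigma_j(n),D_n\}.
$$

Take expectations, sum over $n<H$, and bound the middle term by (3.5). The differences $E\rho_j(n)-E\rho_j(n+M)$ telescope to at most $C_N|X_0|$. The first $N$ terms of $U_j$ also contribute at most $C_N|X_0|$. Hence, for every $\delta>0$,

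$$
U_j\le\delta S+C_\delta\Big(|X_0|+\sum_{j'<j}U_{j'}\Big),
$$

where $C_\delta$ does not depend on $H$.

It follows by induction on $j$ that, for every $\delta>0$, there is a $C'_\delta$ with $U_j\le\delta S+C'_\delta|X_0|$. (For the earlier classes, use a tolerance much smaller than $\delta/C_\delta$.) Since $D_n\le2|X_n|\le C\max_j\rho_j(n)$, we also have $S\le C\sum_jU_j$. Taking $\delta$ small and then letting $H\to\infty$ yields

$$
E\sum_nD_n\le C|X_0| . \tag{3.6}
$$

*Part 4. Replacing $|X_0|$ by $D_0$.* The free dynamics commute with positive scaling and with common translations by $V$. So assume that $X_0^1\perp V$. If $X_0^1=0$, then $|X_0|\le D_0$ and (3.6) suffices. Otherwise, scale so that $|X_0^1|=1$.

Cover the compact set $\{x\in K\cap V^\perp:|x|=1\}$ by finitely many open cubes $B(x,\eta_x)$ centered in it. Choose $\eta_x\le1$ so that $\pi_K=\pi_{x+T_xK}$ on $B(x,3\eta_x)$. Let $\eta=\min\eta_x$. If $D_0\ge\eta$, then $|X_0|\le(1+1/\eta)D_0$, and again (3.6) suffices.

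If $D_0<\eta$, all the $X_0^i$ lie in one cube $B(x,2\eta_x)$. Let $Z$ be the free path in $x+T_xK$ starting from $X_0$. Let $\tau$ be the first time that some $Z_n^i$ is outside $B(x,3\eta_x)$. Then $X_n=Z_n$ for $n\le\tau$, and $|X_\tau|\le4\sqrt r$.

By the induction hypothesis, $E\sum_nD(Z_n)\le CD_0$. By (2.1), $\tau<\infty$ implies $\sqrt r\sum_nD(Z_n)\ge\eta$. Thus $P\{\tau<\infty\}\le CD_0$. Applying (3.6) at time $\tau$, we get

$$
E\sum_nD_n\le E\sum_nD(Z_n)+CP\{\tau<\infty\}\le CD_0 .
$$

Q.E.D.

## 4. Agreement for the Algorithm with Noise

**Lemma 4.1.** *Assume* (C1.3), *and let $x\in L$.*

(a) *For each $\eta>0$, there is a neighborhood $U$ of $x$ with the following property. Each $z\in L\cap U$ lies in a translate $L_z$ of $T_xL$ such that*

$$
\|\pi_L(y)-\pi_{L_z}(y)\|\le\eta\|y-z\|,\qquad y\in U .
$$

*We can take $L_x=x+T_xL$.*

(b) *If $\Lambda(L)\le1$, then every tangent cone of $T_xL$ has $\lambda\le1$.*

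**Proof.** Both claims are immediate for a polytope, with $L_z=x+T_xL$. In the other case, let $G$ be the vector of constraints active at $x$, and let $M$ be its Jacobian at $x$. Since $M$ is onto, the set $L_z=\{u:G(z)+M(u-z)\le0\}$ is a translate of $T_xL=\{u:Mu\le0\}$. Choose $v$ with $Mv=-\mathbf 1$.

Put $R=\|y-z\|$. On the ball of radius $2R$ about $z$, the other constraints are slack, and

$$
|G(u)-G(z)-M(u-z)|\le\eta'R,
$$

where $\eta'\to0$ as $U$ shrinks. The points $u=\pi_L(y)$ and $\tilde u=\pi_{L_z}(y)$ are within $R$ of both $z$ and $y$. Hence $u+\eta'Rv\in L_z$ and $\tilde u+\eta'Rv\in L$. Use these as test points in the variational inequalities for $\tilde u$ and $u$, and add. This gives $\|u-\tilde u\|^2\le2\eta'\|v\|R^2$, and (a) follows.

A tangent cone of $T_xL$ is defined by a subset of the rows of $M$. By the implicit function theorem, there are $x_m\to x$ in $L$ at which exactly those constraints are active. The same shift along $v$ shows that the projections onto $T_{x_m}L$ converge to the projection onto the given cone. Now use Lemma 2.2(c). Q.E.D.

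**Theorem 4.1.** *Assume* (C1.1) *to* (C1.3), *and let $\Lambda(L)\le1$. There are $p\in(1,2]$, $\delta>0$, $\gamma<1$ and $C$ such that, for $\epsilon\le1$, any nonrandom $X_0\in L^q$, and $\tau=\min\{n:D_n>\delta\}$,*

$$
\big(E\,D_n^p1_{\{n\le\tau\}}\big)^{1/p}\le C(\gamma^nD_0+\epsilon), \tag{4.1}
$$

$$
E\max_{n\le T/\epsilon}D_n^p\le C\big(D_0^p+(T+1)\epsilon^{p-1}\big). \tag{4.2}
$$

*In particular, $L$ preserves agreement. If also $p_0=1$, the observations are uniformly bounded, and $D_0$ and $\epsilon$ are small enough, then $D_n\le C(\gamma^nD_0+\epsilon)$ for all $n$, w.p.1.*

**Proof.** *Part 1. Free paths in $L$.* Fix $x\in L$. By Lemmas 4.1(b) and 2.3, Theorem 3.1 applies to $T_xL$ and to its translates.

Let $X_n$ be a free path in $L$ starting near $x$, and put $z=X_0^1$. Let $Z_n$ be the free path in $L_z$ with $Z_0^i=\pi_{L_z}(X_0^i)$. By (3.2), there is an $N_x$ such that $E_0D(Z_{N_x})\le D_0/4$. By (2.1) and Lemma 4.1(a),

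$$
|X_{N_x}-Z_{N_x}|\le C_{N_x}\eta D_0,
$$

and $\eta$ can be made as small as we like by starting close enough to $x$. Thus there is an $\eta_x>0$ such that $E_0D_{N_x}\le D_0/2$ whenever all the $X_0^i$ lie in $B(x,2\eta_x)$.

Cover $L$ by finitely many of the cubes $B(x,\eta_x)$, and let $N$ be the product of the corresponding $N_x$. By (2.1), there is a $\delta>0$ such that a free path with $D_0\le\delta$ stays in one of the doubled cubes up to time $N$. Iterating the last estimate gives

$$
E_0D_N\le D_0/2\qquad\text{if }D_0\le\delta. \tag{4.3}
$$

*Part 2. The noise.* Compare (1.1) on $[n,n+N]$ with the free path starting from $X_n$. On $\{\tau>n\}$, we obtain

$$
D_{n+N}\le\Gamma_nD_n+C\epsilon\sum_{m=n}^{n+N-1}|b_m|,\qquad 0\le\Gamma_n\le r^{N/2},\qquad E_n\Gamma_n\le\tfrac12. \tag{4.4}
$$

Choose $p>1$ so close to one that $\frac12r^{N(p-1)/2}\le(3/4)^p$. Then $E_n\Gamma_n^p\le(3/4)^p$.

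Let $u_n$ be the $L^p$ norm of $D_n1_{\{\tau>n\}}$. By Minkowski's inequality, $u_{n+N}\le\frac34u_n+C\epsilon$. Also, the $L^p$ norm of $D_{n+1}1_{\{\tau>n\}}$ is at most $\sqrt r\,u_n+C\epsilon$. These two bounds give (4.1).

Since $L$ is bounded and $D_\tau>\delta$,

$$
\max_{n\le T/\epsilon}D_n^p\le C\sum_{n\le T/\epsilon}D_n^p1_{\{n\le\tau\}},
$$

which gives (4.2). For a common initial state, (4.2) shows that $P\{\tau\le T/\epsilon\}\to0$. Then (4.1) shows that $L$ preserves agreement.

If $p_0=1$, almost every realization of the weights is itself a deterministic sequence satisfying (C1.1). Thus $\Gamma_n\le1/2$ w.p.1, and the last assertion follows from (4.4). Q.E.D.

## 5. Loss of Agreement

When the criterion fails, no randomness or switching is needed to separate the processors.

**Theorem 5.1.** *Assume* (C1.3). *Let $\theta\in L$ and $1<\mu<\lambda(T_\theta L)$. There are $q\le2r$, constant matrices $A^k$ with all entries positive, constant observations $b^i$, and $d>0$ such that, if all $X_0^i=\theta$,*

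$$
\lim_{\epsilon\to0}D_n/\epsilon=d\,\frac{\mu^n-1}{\mu-1}\qquad\text{for each }n .
$$

*Thus $L$ does not preserve agreement. If $L$ is a polytope, there are also $\delta>0$ and $C$ such that, for all small $\epsilon$, $D_n\ge\delta$ for some $n\le C\log(1/\epsilon)$.*

**Proof.** Put $K=T_\theta L$ and $\lambda=\lambda(K)$. By Lemma 2.2(b), there is an $s\ne0$ with $f(s)=\lambda s$. Let $Q=Q(s)$.

Introduce one processor for each $\ell$ with $s_\ell>0$. Choose $y^\ell$ in the relative interior of $Q$ so that $z^\ell=\pi_K(y^\ell)$ satisfies $z^\ell_\ell>\mu s_\ell$. Note that $z^\ell\in\lambda Q$.

Call the coordinate $k$ *one-sided* if exactly one of $s_{(k,+)}$, $s_{(k,-)}$ is positive. If there is such a coordinate, add a processor $0$ with

$$
y^0=z^0=\eta\sum_\ell z^\ell\in K,
$$

where $\eta>0$ is small enough that $y^0\in Q$. In either case $q\le2r$, and $z^i=\pi_K(y^i)$ for all $i$.

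We claim that each $\mu y^i_k$ is a convex combination of the numbers $z^j_k$ with all weights positive. There are three cases.

1. If $s_{(k,+)}=s_{(k,-)}=0$, all of these numbers vanish.
2. If both are positive, then $z^{(k,-)}_k<-\mu s_{(k,-)}\le\mu y^i_k\le\mu s_{(k,+)}<z_k^{(k,+)}$.
3. Suppose that $s_{(k,+)}>0=s_{(k,-)}$; the opposite case is symmetric. Again $\mu y_k^i<z^{(k,+)}_k$. All the $z_k^\ell$ are nonnegative and one is positive, so $0<z^0_k<\mu y_k^0$. Each $y_k^\ell$ is positive, so $z^0_k<\mu y^\ell_k$ for small $\eta$.

This proves the claim, and shows that $d=D(z)>0$. Thus there are positive stochastic matrices $A^k$ with $(Az)^i=\mu y^i$. Set $b^i=y^i$.

On the cone $K$, the algorithm maps $\epsilon tz$ to the configuration with components

$$
\pi_K(\epsilon(\mu t+1)y^i)=\epsilon(\mu t+1)z^i.
$$

Started at zero, it is therefore at $\epsilon z(\mu^n-1)/(\mu-1)$ at time $n$.

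By Lemma 4.1(a), $[\pi_L(\theta+\epsilon y)-\theta]/\epsilon\to\pi_K(y)$ uniformly on bounded sets. This gives the asserted limit. For a polytope, $\pi_L(\theta+y)=\theta+\pi_K(y)$ on a fixed neighborhood of zero. The formula for the path is then exact until it reaches a fixed size, which takes $O(\log(1/\epsilon))$ steps. Q.E.D.

**Remark.** Weak coupling is not a remedy. If $A$ is replaced by $(1-a)I+aA$, with $0<a<1$, the same computation holds with growth factor $1+a(\mu-1)$. This is because $y^i-z^i$ is normal to $K$ along the whole ray through $z^i$.

**An example.** The separation can be permanent, even when all the processors solve the same problem with unbiased noise. Let

$$
L=\{x\in\mathbb R^3:x\ge0,\ x_1+x_2+x_3=1\},\qquad\theta=(\tfrac13,\tfrac13,\tfrac13).
$$

Use six processors, labelled $k\pm$ for $k=1,2,3$. In coordinate $k$, processor $k\pm$ gives weight $19/20$ to itself, and processor $h\pm$, $h\ne k$, gives weight $19/20$ to processor $k\mp$. The remaining weight $1/20$ is divided equally among all six.

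Let $b_n^i=\theta-X_n^i+\xi_n^i$, where the $\xi_n^i$ are independent and uniform on $[-1,1]^3$. Start all the processors at $\theta$.

**Theorem 5.2.** *In this example, there is a $C$ such that*

$$
P\{D_n\ge3/4\text{ for all }n\ge C\log(1/\epsilon)\}\to1\qquad\text{as }\epsilon\to0 .
$$

**Proof.** Define

$$
w_k=X^{k+}_k-X^{k-}_k,\qquad W=\sum_kw_k,\qquad \Gamma=\min_kX_k^{k+}-\max_kX_k^{k-}.
$$

*Part 1. The linear phase.* Let $P=I-\mathbf 1\mathbf 1'/3$. As long as the projection onto the plane of $L$ falls in $L$, the algorithm is linear. The noise free map for $X-\theta$ is then $\mathcal M=PA$, with $P$ applied to each processor. It sends $w_k$ to $\frac{19}{20}\cdot\frac13(w_k+W)$. Including the observations,

$$
W_{n+1}=(19/15-\epsilon)W_n+\epsilon\zeta_n, \tag{5.1}
$$

where the $\zeta_n$ are i.i.d. and bounded, with a bounded density.

The configuration $v^{k\pm}=\pm\frac32Pe_k$ satisfies $\mathcal Mv=\frac{19}{15}v$, $W(v)=6$ and $|v|=1$. On the invariant complement $\{W=0\}$, the map $\mathcal M$ multiplies $w$ by $19/60$. Since $D(AX)\le|w|$, (2.1) shows that the powers of $\mathcal M$ are bounded on this complement. Thus, during the linear phase,

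$$
X_n=\theta+W_nv/6+O(n\epsilon). \tag{5.2}
$$

Let $\tau$ be the first time that $|W_n|\ge1$, and put $n_\epsilon=\lceil C_1\log(1/\epsilon)\rceil$. Up to time $\min(\tau,n_\epsilon)$, we have $|W_n|/6\le19/90+o(1)<1/3$. By (5.2) and induction on $n$, the linear phase lasts at least that long.

Conditioning on all the $\zeta_n$ except $\zeta_0$ in the solution of (5.1) gives

$$
P\{\tau>n_\epsilon\}\le C\epsilon^{-1}(19/15-\epsilon)^{1-n_\epsilon},
$$

which tends to zero if $C_1$ is large. The weights are unchanged when the labels $+$ and $-$ are interchanged, so we can suppose that $W_\tau\ge1$. Then (5.2) gives $\Gamma_\tau\ge0.3$ for small $\epsilon$.

*Part 2. The trap.* Suppose that $\Gamma_n\ge0.3$, and let $y^i$ be the point projected by processor $i$. Since $|b^i_n|\le2$, for $h\ne k$ both $y^{k+}_k-y_h^{k+}$ and $y^{k-}_h-y^{k-}_k$ are at least

$$
a=\tfrac{19}{20}\Gamma_n-\tfrac1{20}-4\epsilon\in[0,1].
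$$

We have $\pi_L(y)_k=(y_k-t)^+$, with $t$ chosen to make the sum equal to one. This is a nondecreasing function of the differences $y_k-y_h$. Comparison with $y=\pm ae_k$ gives

$$
X^{k+}_{n+1,k}\ge\tfrac13+\tfrac23a,\qquad X^{k-}_{n+1,k}\le(\tfrac13-\tfrac23a)^+ .
$$

Therefore $\Gamma_{n+1}\ge\min\{\frac43a,\frac13+\frac23a\}$.

The right side is increasing and concave in $\Gamma_n$. For small $\epsilon$, it exceeds $\Gamma_n+0.01$ at $\Gamma_n=0.3$ and at $\Gamma_n=0.75$, hence between them. Thus $\Gamma_n$ reaches $3/4$ within 45 further steps and never falls below it. Finally, $D_n\ge\Gamma_n$. Q.E.D.

## 6. The Limit Dynamics

Let $\mathcal N(x)$ be the outward normal cone of $L$ at $x$, and set $X^\epsilon(t)=X_{[t/\epsilon]}$. To identify the limits, we use the following condition.

**(C6.1)** *$E_nb_n^i=\bar b^i(X_n^i)$, where the $\bar b^i$ are continuous. For each $k$, there is a probability vector $(\bar\phi_{1k},\dots,\bar\phi_{qk})$ which is a left fixed vector of $E_nA_n^k$ for all $n$. Neither the functions nor the vectors depend on $\epsilon$.*

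Write $\bar\phi_i=\operatorname{diag}(\bar\phi_{i1},\dots,\bar\phi_{ir})$. If the $A_n$ are identically distributed and independent of $F_n$, these are the matrices $\bar\phi_i$ of [1].

**Theorem 6.1.** *Assume* (C1.1) *to* (C1.3) *and* (C6.1). *Let $\Lambda(L)\le1$, and let all $X_0^i=x_0$. Then $\{X^\epsilon(\cdot)\}$ is tight in the Skorohod space as $\epsilon\to0$. Every weak limit has the form $(x(\cdot),\dots,x(\cdot))$, where $x(\cdot)$ is absolutely continuous, $x(0)=x_0$, and*

$$
\dot x=\sum_i\bar\phi_i\big(\bar b^i(x)-\nu^i\big),\qquad\nu^i(t)\in\mathcal N(x(t))\ \text{ for almost all }t. \tag{6.1}
$$

**Proof.** By Theorem 4.1, we can stop all processes at $\tau$, and $\max_{n\le T/\epsilon}D_n\to0$ in probability. Define

$$
\epsilon\nu_n^i=(A_nX_n)^i+\epsilon b_n^i-X^i_{n+1}\in\mathcal N(X^i_{n+1}).
$$

Then $|\nu_n^i|\le C(D_n/\epsilon+|b_n|)$. By (4.1), the stopped $\nu_n^i$ are bounded in $L^p$, hence uniformly integrable. The processes $R^{i,\epsilon}(t)=\epsilon\sum_{n<t/\epsilon}\nu_n^i$ are therefore tight, with absolutely continuous limits $R^i$ (see [1, Appendix]).

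Put $\bar x_n=\sum_i\bar\phi_iX_n^i$. By (C6.1),

$$
\bar x_{n+1}-\bar x_n=\epsilon\sum_i\bar\phi_i\big(\bar b^i(X_n^i)-\nu_n^i\big)+\psi_n,
$$

where

$$
\psi_n=\sum_i\bar\phi_i\big[(A_nX_n)^i-X_n^i+\epsilon(b_n^i-\bar b^i(X_n^i))\big]
$$

is a martingale difference. After stopping, its $L^p$ norm is $O(\epsilon)$. By Burkholder's inequality, the maximal partial sum up to $T/\epsilon$ has $p$th moment $O(\epsilon^{p-1})$. This gives tightness, and the equation in (6.1) with $\nu^i=\dot R^i$.

For $z\in L$, we have $\langle\nu_n^i,z-X^i_{n+1}\rangle\le0$. The variations of the $R^{i,\epsilon}$ on bounded intervals are bounded in probability, and the limit paths are continuous. Summing and passing to the limit gives

$$
\int_s^t\langle\dot R^i(u),z-x(u)\rangle\,du\le0 .
$$

Using countable dense sets of $z,s,t$, we get $\dot R^i\in\mathcal N(x)$ almost everywhere. Q.E.D.

If the $\bar\phi_i$ are scalar or $L$ is a box, then $\sum_i\bar\phi_i\nu^i\in\mathcal N(x)$. In those cases (6.1) is the projected ODE of [1, Theorem 4.1]. Otherwise the reflection can be oblique, even when the processors have the same mean observation.

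**Theorem 6.2.** *Let $L$ be a polytope with nonempty interior which is not a box. There are $\theta\in L$ and two processors, with constant positive weights and bounded i.i.d. observations having the same mean $g\in\mathcal N(\theta)$, for which the following holds. The solution of the projected ODE from $\theta$ is constant. But the processors, started at $\theta$, converge in probability on an initial time interval to $\theta+tu$, where $u\ne0$.*

**Proof.** Some facet has a unit outward normal $g$ with at least two nonzero coordinates, say $g_1g_2\ne0$. Take $\theta$ in its relative interior, and put

$$
\Delta=\tfrac12I+\tfrac14\operatorname{diag}(g_2^2,-g_1^2,0,\dots,0).
$$

Then $g'\Delta g=1/2$ and $(I-2\Delta)g\ne0$.

Let both processors use the average $y_n=\Delta X_n^1+(I-\Delta)X_n^2$. Let $b_n^1=(1+\xi_n)g$ and $b_n^2=g$, where the $\xi_n$ are i.i.d. and equal to $\pm2$ with probability $1/2$ each. The mean field is $g$, so the projected ODE stays at $\theta$.

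Put $h_n=g'(y_n-\theta)/\epsilon$. While only the chosen facet is involved,

$$
h_{n+1}=\tfrac12\min(h_n+1+\xi_n,0)+\tfrac12\min(h_n+1,0).
$$

Thus $h_n\in[-1,0]$, and $h_{n+1}$ equals $0$ or $(h_n-1)/2$ with probability $1/2$ each. The time averages of $h_n$ converge to $-1/3$. Also,

$$
y_{n+1}-y_n=\epsilon\big[(2h_{n+1}-h_n)\Delta g-h_n(I-\Delta)g\big].
$$

Both processors are within $O(\epsilon)$ of $y_n$, and the result follows with $u=\frac13(I-2\Delta)g$. Q.E.D.

## 7. The Criterion: Examples and Discussion

**Theorem 7.1.** (a) *If a polyhedral cone $K$ is defined by inequalities which each involve at most two coordinates, then $\lambda(K)\le1$.*

(b) *Suppose that, after the signs of some coordinates are changed, $K$ is defined by $Mx\le0$ with $M$ entrywise nonnegative, together with any sign constraints on single coordinates. Then $\lambda(K)\le1$.*

(c) *Let $K$ be a subspace with orthogonal projector $P$. Then $\lambda(K)$ is the spectral radius of the matrix $\hat P=(|P_{kh}|)$. It is at most one if and only if $K$ is spanned by vectors with disjoint supports.*

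**Proof.** For (a) and (b), by Lemma 2.1 it suffices to find a bounded box $Q$, with $0$ in its interior, such that clipping to $Q$ preserves $K$. Such clipping preserves all sign constraints.

(a) Put $s_\ell=\max\{x_\ell:x\in K,\ |x|\le1\}$ and $Q=Q(s)$. Consider a constraint $ax_\ell+a'x_{\ell'}\le0$ with $a,a'>0$. Let $x\in K$ and $\hat x=\pi_Q(x)$. The constraint can be lost only if clipping increases one of its two terms, say the first. Then $\hat x_\ell$ is the least value of that signed coordinate on $Q$. Choose $z\in K\cap Q$ with $z_{\ell'}=s_{\ell'}$. Then

$$
a\hat x_\ell+a'\hat x_{\ell'}\le az_\ell+a'z_{\ell'}\le0 .
$$

If some $s_\ell=0$, then $x_\ell\le0$ on $K$. We can raise that $s_\ell$ to one without changing $\pi_Q$ on $K$.

(b) Take $Q=[-R,1]^r$. Clipping can increase $(Mx)_j$ only by raising some $x_k$ with $M_{jk}>0$ to $-R$. The new value is then at most $-RM_{jk}+\sum_hM_{jh}$, which is negative for large $R$.

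(c) On vectors with $s_{(k,+)}=s_{(k,-)}=u_k$, the map $f$ acts as $u\mapsto\hat Pu$. A nonnegative Perron vector and Lemma 2.2(a) show that $\lambda(K)$ is at least the spectral radius. For each $\mu$ above the spectral radius there is a positive $u$ with $\hat Pu\le\mu u$, which gives the reverse inequality.

Split $P$ into irreducible diagonal blocks. The disjoint support property says that each block has rank at most one. For such a block, $\hat P$ has spectral radius at most one. Conversely, suppose that the spectral radius on a block is at most one, and let $Pv=v\ne0$ there. The vector $\hat v=(|v_k|)$ satisfies $\hat P\hat v\ge\hat v$. It is therefore the Perron vector of the block and has no zero entry. If the rank were at least two, we could choose $v$ with a zero entry. Q.E.D.

**Sets which preserve agreement.** Part (a) covers all planar sets satisfying (C1.3), and all polytopes with two variables per inequality, such as those defined by order constraints. The special role of two-variable conditions is familiar from the theory of median-closed sets [14]. A related difference between dimensions two and three is noted in [10] for coordinatewise midpoint rules.

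Part (b) covers all compact convex bodies defined by a single regular $C^1$ constraint, since their tangent cones are half-spaces or the whole space. It also covers the packing polytopes $\{x\ge0,\ Mx\le h\}$ with $M\ge0$.

**Sets which do not.** A polytope fails whenever the subspace parallel to its affine hull is not spanned by disjointly supported vectors. For the probability simplex in $\mathbb R^r$, part (c) gives $\lambda=2(1-1/r)$ at relative interior points. This exceeds one when $r\ge3$.

Failure is not confined to sets without interior. Let $K=\{x:|x_1+x_2+x_3|\le x_4\}$ and $Q(s)=[-1,1]^3\times[0,1]$. Then

$$
\pi_K(1,-1,-1,0)=\tfrac14(5,-3,-3,1),\qquad \pi_K(1,1,1,1)=\tfrac12(1,1,1,3).
$$

By symmetry, $f(s)\ge\frac54s$, so $\lambda(K)\ge5/4$. Thus $K\cap[-1,1]^4$, which satisfies the constraint assumption (C4.1) of [1], does not preserve agreement.

**The initial condition.** For $0<\eta<1$, the thickened simplex

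$$
L_\eta=\{x\ge0,\ |x_1+x_2+x_3-1|\le\eta\}
$$

has $\Lambda(L_\eta)\le1$, by part (b). So any slack in the equality constraint restores agreement for small gain and a common start.

On the other hand, as $\eta\to0$, the projection onto $L_\eta$ converges uniformly on bounded sets to the projection onto the triangle. The inequalities in Part 2 of the proof of Theorem 5.2 have a fixed margin. Hence, for small $\eta$ and $\epsilon$, the set $\{\Gamma\ge3/4\}$ is still a trap in $L_\eta$. The criterion therefore cannot guarantee agreement from arbitrary initial states.

**Scope.** The criterion concerns the worst case over the weights. Particular weights, such as scalar ones, can give agreement on a set with $\Lambda(L)>1$. For curved sets which fail the criterion, we have proved that $D_n/\epsilon$ is unbounded, but separation of order one has been proved only for polytopes. Finally, (6.1) does not determine the individual terms $\nu^i$. In the example of Theorem 6.2, they depend on the distribution of the noise and not only on its mean.

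## References

[1] H.J. Kushner and G. Yin, "Asymptotic Properties of Distributed and Communicating Stochastic Approximation Algorithms," LCDS Report 86-11, Brown University, 1986; SIAM J. Control Optim., 25 (1987), 1266–1290.

[2] J.N. Tsitsiklis, "Problems in Decentralized Decision Making and Computation," Ph.D. Thesis, M.I.T., 1984.

[3] A. Nedić, A. Ozdaglar and P.A. Parrilo, "Constrained Consensus," arXiv:0802.3922.

[4] A. Nedić and J. Liu, "Lyapunov Approach to Consensus Problems," arXiv:1407.7585.

[5] P. Bianchi and J. Jakubowicz, "Distributed Stochastic Approximation for Constrained and Unconstrained Optimization," arXiv:1104.2773.

[6] A.V. Proskurnikov, G. Calafiore and M. Cao, "Recurrent Averaging Inequalities in Multi-Agent Control and Social Dynamics Modeling," arXiv:1910.14465.

[7] I. Notarnicola, Y. Sun, G. Scutari and G. Notarstefano, "Distributed Big-Data Optimization via Block-wise Gradient Tracking," arXiv:1808.07252.

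[8] F. Farina and G. Notarstefano, "Randomized Block Proximal Methods for Distributed Stochastic Big-Data Optimization," arXiv:1905.04214.

[9] S.E. Tuna, "Synchronization under Matrix-Weighted Laplacian," arXiv:1408.1588.

[10] B. Charron-Bost, M. Függer and T. Nowak, "Multidimensional Asymptotic Consensus in Dynamic Networks," preprint, 2016.

[11] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*, Cambridge University Press, 2012.

[12] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[13] A.J. Hoffman, "On Approximate Solutions of Systems of Linear Inequalities," J. Res. Nat. Bur. Standards, 49 (1952), 263–265.

[14] K.A. Baker and A.F. Pixley, "Polynomial Interpolation and the Chinese Remainder Theorem for Algebraic Systems," Math. Z., 143 (1975), 165–174.
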